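# Poisson Source Localization with Unknown Signals. Cusp Case.

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source is to be localized from inhomogeneous Poisson processes of large intensity, recorded by $k$ detectors. The signals have cusp-type fronts. We construct an estimator that uses neither the signals, nor the noise intensities, nor the orders of the cusps. It has the limit distribution, the limit moments and the exact minimax risk of the Bayes estimator built from the complete model. The orders may differ between detectors, and the time of emission may be unknown. The only prior information needed is a bound, tending to zero arbitrarily slowly, on the relative deviation of the fronts from power functions. Without such a bound, efficiency can be approached within any factor $1+\varepsilon$, but we prove that it cannot be attained.

**Key words:** inhomogeneous Poisson process, source localization, cusp-type singularity, adaptive estimation, asymptotic efficiency.

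## 1 Introduction

Consider $k$ detectors at known points $D_1,\dots,D_k$ and a source at an unknown point $\vartheta_0$. The signal travels with speed $\nu$ and reaches the $j$-th detector at time $\tau_j(\vartheta_0)=\nu^{-1}\|D_j-\vartheta_0\|$. The detectors record independent Poisson processes $X_j=(X_j(t),\,0\le t\le T)$ with intensities $n\Lambda_j(\vartheta_0,t)$, where

$$\Lambda_j(\vartheta,t)=S_j(t-\tau_j(\vartheta))+B_j(t).\tag{1}$$

The signal $S_j$ vanishes on $(-\infty,0]$, the function $B_j$ is the noise, and $n\to\infty$.

Chernoyarov, Dachian and Kutoyants [5] studied this problem on the plane for

$$S_j(t)=\lambda_j(t)\min(t/\delta,1)^\kappa\quad(t>0),\qquad B_j\equiv\lambda_0>0,\tag{2}$$

with $\kappa\in(0,\frac12)$, positive amplitudes $\lambda_j\in C^1$ and at least three non-collinear detectors. By their theorem, the Bayes estimator (BE) $\tilde\vartheta_n$ satisfies

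$$n^{\frac1{2\kappa+1}}(\tilde\vartheta_n-\vartheta_0)\Longrightarrow\zeta\tag{3}$$

with convergence of moments, and it is asymptotically efficient. The vector $\zeta$ is a functional of fractional Brownian motions, defined in Section 2.

The one-dimensional cusp problem goes back to Dachian [8]. Localization with smooth and with discontinuous fronts is treated in [7] and [9]. Later work covers an unknown time of emission [2] and two sources [3]. For Gaussian noise, cusps of several orders and the parametric estimation of $\kappa$ are discussed in [4].

The efficient estimators in these works are computed from the likelihood, so the signals have to be specified. This requirement is serious. As shown in [6], a wrong signal level alone makes the maximum likelihood estimator of the arrival time inconsistent. In nonparametric regression, wavelet methods locate a cusp of an unknown function [15] and reach the minimax rate [11], but these results do not concern the efficiency constant.

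We prove three statements.

1. The conclusions of [5] hold, with the same $\zeta$, for an estimator that knows none of $\kappa,\delta,\lambda_0,\lambda_j(\cdot)$. In place of (2) we only need $S_j(t)=a_jt^{\kappa_j}(1+O(\omega(t)))$, where $\omega$ is any prescribed function tending to zero at the origin. The signals may be merely measurable, the noise may vary in time, and the unknown orders $\kappa_j$ may be different (Theorem 1).
2. If no $\omega$ is prescribed, the efficiency bound can be approached within any factor $1+\varepsilon$ (Theorem 2).
3. In that situation $\varepsilon=0$ is impossible, even if $\kappa,\delta,\lambda_0$ and $\lambda_j(0)$ are known. Every estimator that is efficient in (2) for all $C^1$ amplitudes loses the rate in (3) for a generic continuous amplitude (Theorem 3).

We follow the scheme of Ibragimov and Khasminskii [10], but replace the log-likelihood by the output of a linear filter. As in [11, 15], the filter annihilates constants. Our choice is the difference between $t_+^\kappa$ and its harmonic extension to a small height $h$. It keeps the information carried by the tip of the cusp, and its mean response has a peak strong enough to absorb the bias due to the unknown shape.

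## 2 Main results

We consider model (1) with $\vartheta\in\Theta\subset\mathbb R^d$ and general known functions $\tau_j$. Thus $\vartheta$ may include the time of emission or the speed. A *modulus* is a nondecreasing function $\omega:(0,T]\to(0,\infty)$ with $\omega(0+)=0$.

**Conditions $\mathscr C$.**

$\mathscr C_1$. *The set $\Theta$ is bounded and open. The functions $\tau_j:\bar\Theta\to(0,T)$ are continuous, and are $C^2$ near $\vartheta_0\in\Theta$.*

$\mathscr C_2$. *The vectors $m_j=\nabla\tau_j(\vartheta_0)$ span $\mathbb R^d$. No other point of $\bar\Theta$ has the same $k$ arrival times as $\vartheta_0$.*

$\mathscr C_3$. *The functions $B_j$ are positive and Hölder of order $\frac12$ on $[0,T]$.*

$\mathscr C_4$. *The functions $S_j\ge0$ are measurable. There are $a_j>0$, $\kappa_j\in(0,\frac12)$, $L>0$ and a modulus $\omega$ such that*
$$|S_j(t)-a_jt^{\kappa_j}|\le L\,t^{\kappa_j}\omega(t),\qquad 0<t\le T.$$

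The quantities $B_j,a_j,\kappa_j$ are fixed and unknown. We denote by $\mathscr S(\omega,L)$ the set of all $S=(S_1,\dots,S_k)$ satisfying $\mathscr C_4$. We call $S$ *regular* if each $S_j(t)-a_jt^{\kappa_j}$ is Lipschitz on $[0,T]$. Regular signals satisfy $\mathscr C_4$ with $\omega(t)=\sqrt t$.

The signals (2) with $C^1$ amplitudes are regular, with $a_j=\lambda_j(0)\delta^{-\kappa}$. On the plane, $\mathscr C_2$ holds when three detectors are non-collinear and $\vartheta_0$ is not a detector.

**The estimator.** Put
$$\Delta=n^{-1/2},\qquad \eta_n=n^{-1/4}\ln n,\qquad l_1=\lfloor n^{1/8}\rfloor,\qquad l_2=\lfloor n^{1/4}\rfloor .$$
For each detector (we omit $j$) let $\hat I_i=[X((i+1)\Delta)-X(i\Delta)]/(n\Delta)$, and define

$$\begin{gathered}
\hat\imath=\min\{i\ge2:\hat I_i-\hat I_{i-1}>3\eta_n\},\qquad \bar\tau=\hat\imath\Delta,\qquad \hat b=\hat I_{\hat\imath-2},\qquad \hat S_r=\hat I_{\hat\imath+l_r}-\hat b\quad(r=1,2),\\
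\hat\kappa=\frac1{(\ln n)^3}\left\lfloor(\ln n)^3\,\frac{\ln(\hat S_2/\hat S_1)}{\ln(l_2/l_1)}\right\rfloor,\qquad \hat a=\hat S_2\,(l_2\Delta)^{-\hat\kappa}.
\end{gathered}\tag{4}$$

The rounding of $\hat\kappa$ is Le Cam's discretization device (see [14, Section 5.7]). It makes sample splitting unnecessary.

Using the principal branch of the power, introduce the filter
$$\psi_{\alpha,h}(t)=t_+^\alpha-\frac{\operatorname{Im}(-t+\mathrm ih)^\alpha}{\sin\pi\alpha}\quad(0<h<\infty),\qquad\psi_{\alpha,\infty}(t)=t_+^\alpha .$$
Its output at the $j$-th detector is
$$\ell_j(\tau)=\frac{\hat a_j}{\hat b_j}\int_0^T\psi_{\hat\kappa_j,\hat h_j}(t-\tau)\,dX_j(t),\qquad \hat h_j=M_n\,n^{-\frac1{2\hat\kappa_j+1}}.$$
With $\Theta_n=\{\vartheta\in\Theta:\max_j|\tau_j(\vartheta)-\bar\tau_j|\le2\Delta\}$, the estimator is

$$\vartheta_n^*=\frac{\int_{\Theta_n}\vartheta\,\exp\{\sum_j\ell_j(\tau_j(\vartheta))\}\,d\vartheta}{\int_{\Theta_n}\exp\{\sum_j\ell_j(\tau_j(\vartheta))\}\,d\vartheta}.\tag{5}$$

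If one of these expressions is undefined, or some $\hat\kappa_j\notin(0,\frac12)$, we let $\vartheta_n^*$ be a fixed point of $\Theta$.

The only tuning parameter is the sequence $M_n$. We require

$$1\le M_n\le\ln n\ \text{ for large }n,\qquad M_n\to M\in[1,\infty],\qquad M_n\,\omega(n^{-1/5})\to0.\tag{6}$$

For every modulus, (6) holds with $M=\infty$ if $M_n=\min\{\ln n,\omega(n^{-1/5})^{-1/2}\}$. The single choice $M_n=\ln n$ serves all moduli with $\omega(t)=o(1/\ln\frac1t)$, in particular all Hölder moduli. A constant $M_n$ serves every modulus.

**The limit.** Number the detectors so that $\kappa_1\le\dots\le\kappa_k$, and put $\varphi_j=n^{-1/(2\kappa_j+1)}$. Apply the Gram–Schmidt procedure to $m_1,\dots,m_k$, skipping the vectors that depend linearly on their predecessors. This gives an orthonormal basis $e_1,\dots,e_d$, where $e_i$ comes from $m_{j_i}$. Set
$$A_n=\sum_{i=1}^d\varphi_{j_i}e_ie_i^\top,\qquad\varphi_*=\varphi_{j_d},\qquad
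\mu_j=\sum_{i:\,\kappa_{j_i}=\kappa_j}\langle m_j,e_i\rangle e_i,\qquad \Pi=\sum_{i:\,\kappa_{j_i}=\kappa_{j_d}}e_ie_i^\top .$$
Since $\langle m_j,e_i\rangle=0$ for $j_i>j$, we have

$$\varphi_j^{-1}A_nm_j\to\mu_j,\qquad\varphi_*^{-1}A_n\to\Pi.\tag{7}$$

The vectors $\mu_{j_1},\dots,\mu_{j_d}$ span $\mathbb R^d$, because their matrix in the basis $(e_i)$ is triangular with nonzero diagonal.

For $0<M\le\infty$, with $e^{-\infty}=0$, put
$$\Psi_v^{\alpha,M}(s)=\psi_{\alpha,M}(s-v)-\psi_{\alpha,M}(s),\qquad
K_{\alpha,M}(v)=\frac{\Gamma(\alpha+1)^2}{\pi}\int_0^\infty\frac{(1-e^{-My})(1-\cos vy)}{y^{2\alpha+2}}\,dy .$$
Let $b_j=B_j(\tau_j(\vartheta_0))$ and $\gamma_j=a_j/\sqrt{b_j}$. With independent two-sided Wiener processes $W_j$, define
$$Y_j^M(v)=\gamma_j\int_{\mathbb R}\Psi_v^{\kappa_j,M}\,dW_j-\gamma_j^2K_{\kappa_j,M}(v),$$
$$Z_M(u)=\exp\sum_{j=1}^kY_j^M(\langle\mu_j,u\rangle),\qquad\zeta_M=\frac{\int_{\mathbb R^d}uZ_M(u)\,du}{\int_{\mathbb R^d}Z_M(u)\,du}.$$
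We write $Z=Z_\infty$, $\zeta=\zeta_\infty$ and $V(\vartheta_0)=\mathbf E\|\Pi\zeta\|^2$.

The process $Y_j^\infty$ is a multiple of a fractional Brownian motion with Hurst index $\kappa_j+\frac12$, minus half its variance. If all orders equal $\kappa$, then $A_n=n^{-1/(2\kappa+1)}I$, $\mu_j=m_j$ and $\Pi=I$. In model (2), $\zeta$ is therefore the limit found in [5].

For an estimator $\bar\vartheta_n$ put $\rho_n(\bar\vartheta_n,\vartheta)=\varphi_*^{-2}\mathbf E_\vartheta\|\bar\vartheta_n-\vartheta\|^2$. If $S$ is regular, then all estimators, including those that use $S_j$ and $B_j$, obey the bound

$$\liminf_{n\to\infty}\ \sup_{\|\vartheta-\vartheta_0\|\le n^{-1/2}}\rho_n(\bar\vartheta_n,\vartheta)\ge V(\vartheta_0).\tag{8}$$

It is proved in Lemma 4.

Call a sequence $\vartheta_n\to\vartheta_0$ *admissible* if either all orders are equal or $\|\vartheta_n-\vartheta_0\|=O(n^{-1/2})$. An estimator is *asymptotically efficient at $\vartheta_0$* if $\limsup_n\rho_n(\bar\vartheta_n,\vartheta_n)\le V(\vartheta_0)$ for every admissible sequence. For equal orders this is the local minimax efficiency of [5], written in terms of sequences.

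**Theorem 1.** *Assume $\mathscr C$, and (6) with $M=\infty$. Let the data be generated by an admissible sequence $\vartheta_n$ and arbitrary signals $S^{(n)}\in\mathscr S(\omega,L)$. Then*
$$A_n^{-1}(\vartheta_n^*-\vartheta_n)\Longrightarrow\zeta,\qquad\varphi_*^{-1}(\vartheta_n^*-\vartheta_n)\Longrightarrow\Pi\zeta,$$
*and the absolute moments of every order $p>0$ converge. In particular, $\vartheta_n^*$ is asymptotically efficient, and*
$$\lim_{n\to\infty}\ \inf_{\bar\vartheta_n}\ \sup_{S,\vartheta}\rho_n(\bar\vartheta_n,\vartheta)=\lim_{n\to\infty}\ \sup_{S,\vartheta}\rho_n(\vartheta_n^*,\vartheta)=V(\vartheta_0),$$
*where the suprema are over $S\in\mathscr S(\omega,L)$ and $\|\vartheta-\vartheta_0\|\le n^{-1/2}$.*

For equal orders every sequence $\vartheta_n\to\vartheta_0$ is admissible. The convergence is then uniform on compact sets of points satisfying $\mathscr C$.

**Theorem 2.** *Assume $\mathscr C_1$–$\mathscr C_3$ and take $M_n\equiv M\in[1,\infty)$. Let the signals be any bounded measurable functions $S_j\ge0$ with $S_j(t)\sim a_jt^{\kappa_j}$ as $t\downarrow0$. Then, along every admissible sequence, $A_n^{-1}(\vartheta_n^*-\vartheta_n)\Longrightarrow\zeta_M$ with convergence of all moments. Moreover,*
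$$\lim_{M\to\infty}\mathbf E\|\Pi\zeta_M\|^2=V(\vartheta_0).$$

For the last theorem, consider the planar model (2) with three non-collinear detectors. Let $\mathbb D$ be an open disc such that $\mathscr C_1$ and $\mathscr C_2$ hold at every point of $\bar{\mathbb D}\subset\Theta$. Fix $\kappa,\delta,\lambda_0$, the $C^1$ amplitudes $\lambda_2,\dots,\lambda_k$ and the value $\lambda_1(0)$. Let $\mathscr L$ be the space of positive continuous functions $\lambda_1$ on $[0,T]$ having this value at zero, with the uniform metric.

**Theorem 3.** *Let $\bar\vartheta_n$ be asymptotically efficient at all points of $\bar{\mathbb D}$ for every $\lambda_1\in\mathscr L\cap C^1$. Then for every $\lambda_1$ in a dense $G_\delta$ subset of $\mathscr L$ there is a subsequence along which, for almost all $\vartheta\in\mathbb D$,*
$$n^{\frac1{2\kappa+1}}\|\bar\vartheta_n-\vartheta\|\to\infty\quad\text{in }\mathbf P_\vartheta\text{-probability}.$$

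**Proof of Theorems 1 and 2.** We treat all $M\in[1,\infty]$ together. Throughout, $n$ is large enough, and the constants $c,C>0$ do not depend on $n$ or on $S^{(n)}$. Write $\tau_j=\tau_j(\vartheta_n)$.

Lemmas 2 and 3 below provide events $G_{j,n}$, determined by $X_j$ alone, with the following three properties. Here
$$Y_{j,n}(v)=\ell_j(\tau_j+\varphi_jv)-\ell_j(\tau_j)$$
on $G_{j,n}$, and $Y_{j,n}=0$ elsewhere.

**(A)** $\mathbf P(G_{j,n}^c)\le e^{-c(\ln n)^2}$. On $G_{j,n}$ the statistics (4) are well defined, $\hat\kappa_j\in(0,\frac12)$ and $|\bar\tau_j-\tau_j|\le\Delta$.

**(B)** $Y_{j,n}\Longrightarrow Y_j^M$ in $C(\mathbb R)$, with the topology of locally uniform convergence.

**(C)** There are random variables $\Xi_{j,n}\ge1$, all of whose moments are bounded in $n$, such that on $G_{j,n}$
$$-\Xi_{j,n}-Cv^2\le Y_{j,n}(v)\le\Xi_{j,n}-c|v|^{\kappa_j},\qquad|v|\le3\Delta/\varphi_j .$$

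We first deduce the theorems from these properties. We work on $G_n=\bigcap_jG_{j,n}$.

The set $\Theta_n$ contains a ball of radius $c\Delta$ around $\vartheta_n$, and $|\tau_j(\vartheta)-\tau_j|\le3\Delta$ for $\vartheta\in\Theta_n$. Also,
$$\|\vartheta-\vartheta_n\|\le C\max_j|\tau_j(\vartheta)-\tau_j|,\qquad\vartheta\in\bar\Theta .$$
Near $\vartheta_0$ this follows from the rank condition in $\mathscr C_2$, and elsewhere from identifiability and compactness. Hence $\Theta_n$ lies in a ball of radius $C\Delta$ around $\vartheta_n$.

Put $\mathbb U_n=A_n^{-1}(\Theta_n-\vartheta_n)$. This set contains a centred ball of radius $c\Delta/\varphi_*\to\infty$. For $\|A_nu\|\le C\Delta$, Taylor's formula gives
$$v_{j,n}(u):=\frac{\tau_j(\vartheta_n+A_nu)-\tau_j}{\varphi_j}=\big\langle\varphi_j^{-1}A_n\nabla\tau_j(\vartheta_n),u\big\rangle+O(\Delta^2/\varphi_j).$$
Here $\Delta^2/\varphi_j\to0$, and $\varphi_j^{-1}A_n\nabla\tau_j(\vartheta_n)\to\mu_j$. For equal orders the last convergence is just the continuity of $\nabla\tau_j$. Otherwise it follows from (7), since replacing $\vartheta_n$ by $\vartheta_0$ costs $O(\varphi_*\Delta/\varphi_j)=o(\Delta^2/\varphi_j)$. Thus, uniformly on $\mathbb U_n$,

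$$|v_{j,n}(u)-\langle\mu_j,u\rangle|\le o(1)(1+\|u\|).\tag{9}$$

A change of variables in (5) yields
$$A_n^{-1}(\vartheta_n^*-\vartheta_n)=\frac{\int_{\mathbb U_n}uZ_n^*(u)\,du}{\int_{\mathbb U_n}Z_n^*(u)\,du},\qquad Z_n^*(u)=\exp\sum_jY_{j,n}(v_{j,n}(u)).$$
The $\mu_j$ span $\mathbb R^d$, so (9) implies $\max_j|v_{j,n}(u)|\ge c\|u\|-1$. Put $\Xi_n=C+\sum_j\Xi_{j,n}$. By (C), $\ln Z_n^*(u)\le\Xi_n-c\|u\|^{\kappa_1}$ on $\mathbb U_n$, and $\ln Z_n^*(u)\ge-\Xi_n$ for $\|u\|\le1$. Therefore, for all $R>0$,

$$\frac{\int_{\mathbb U_n\cap\{\|u\|>R\}}(1+\|u\|)Z_n^*(u)\,du}{\int_{\mathbb U_n}Z_n^*(u)\,du}\le C\exp\{2\Xi_n-cR^{\kappa_1}\}.\tag{10}$$

By (B), (9) and independence, $Z_n^*\Longrightarrow Z_M$ in the uniform topology on each ball. By (10), the contribution from outside a large ball is small in probability, uniformly in $n$. The same is true for $Z_M$, by Lemma 3. Hence $A_n^{-1}(\vartheta_n^*-\vartheta_n)\Longrightarrow\zeta_M$.

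Taking $R=(2\Xi_n/c)^{1/\kappa_1}$ in (10) gives $\|A_n^{-1}(\vartheta_n^*-\vartheta_n)\|\le C\,\Xi_n^{1/\kappa_1}$ on $G_n$. Off $G_n$ this norm is at most $Cn$, which is negligible by (A). So all moments are bounded, and therefore converge. The statements with $\varphi_*$ follow from (7). The minimax identity follows from these statements and (8), because $\mathscr S(\omega,L)$ contains the regular signals $a_jt_+^{\kappa_j}$.

The signals in Theorem 2 satisfy $\mathscr C_4$ with $L=1$ and
$$\omega(t)=t+\max_j\sup_{0<s\le t}|s^{-\kappa_j}S_j(s)-a_j|,$$
so the argument above applies to them. Finally, by Lemma 3, the processes $Y_j^M$ satisfy (C) uniformly in $M$ and converge to $Y_j^\infty$. The same argument then gives $\zeta_M\Longrightarrow\zeta$ with convergence of moments.

It remains to prove (A)–(C) and (8). We use two standard facts about a Poisson process $X$ of intensity $n\Lambda$ and its centred version $d\pi=dX-n\Lambda\,dt$.

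The first is Bernstein's inequality [12]. For bounded $f$ and $\sigma^2=n\int f^2\Lambda\,dt$,
$$\mathbf P\Big(\Big|\int f\,d\pi\Big|\ge\sigma\sqrt{2y}+\tfrac y3\sup|f|\Big)\le2e^{-y},\qquad y>0 .$$
It implies

$$\Big(\mathbf E\Big|\int f\,d\pi\Big|^p\Big)^{1/p}\le C_p\,(\sigma+\sup|f|).\tag{11}$$

The second is the central limit theorem, which is immediate from characteristic functions. Finitely many such integrals are jointly asymptotically normal if their covariances converge and their integrands tend to zero uniformly.

We begin with the properties of the filter, omitting the indices $\alpha,M$.

**Lemma 1.** *The following statements hold uniformly for $\alpha$ in a compact subset of $(0,\frac12)$ and $M\in[\frac12,\infty]$.*

*(a) We have*
$$K(v)\asymp|v|^{2\alpha}\min(|v|,M),\qquad\|\Psi_v\|_2^2\le2K(v),\qquad\sup|\Psi_v|\le2|v|^\alpha,$$
*with equality in the second relation if $M=\infty$. Both $K(v)$ and $\Psi_v\in L^2$ are continuous in $(\alpha,M,v)$, including at $M=\infty$.*

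*(b) If $M<\infty$, then $\int\Psi_v(s)\,ds=0$ and $\int\Psi_v(s)s_+^\alpha\,ds=-K(v)$.*

*(c) Let $M<\infty$, $v^*=\max(M,|v|)$ and $R\ge2v^*$. Then*
$$\int|\Psi_v(s)||s|^\alpha ds\le CM(1+K(v)),\qquad\int_{|s|>R}|\Psi_v(s)||s|^\alpha ds\le CM(1+K(v))\Big(\frac{v^*}R\Big)^{1-2\alpha}.$$

**Proof.** The function $\operatorname{Im}z^\alpha/\sin\pi\alpha$ is harmonic in the upper half-plane, grows sublinearly, and has boundary values $(-x)_+^\alpha$. It is therefore the Poisson integral of these values. Consequently
$$\Psi_v=f_v-P_M*f_v,\qquad f_v(s)=(s-v)_+^\alpha-s_+^\alpha,\qquad P_M(s)=\frac M{\pi(s^2+M^2)},$$
where the convolution is absent for $M=\infty$. Since $|f_v|\le|v|^\alpha$, the bound on $\sup|\Psi_v|$ follows.

The Fourier transform of $s_+^\alpha e^{-\epsilon s}$ is $\Gamma(\alpha+1)(\epsilon+\mathrm iy)^{-\alpha-1}$. Taking differences of translates and letting $\epsilon\downarrow0$, we obtain

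$$\widehat\Psi_v(y)=\Gamma(\alpha+1)\,(1-e^{-M|y|})\,(e^{-\mathrm ivy}-1)\,(\mathrm iy)^{-\alpha-1}.\tag{12}$$

Plancherel's identity gives the assertion on $\|\Psi_v\|_2$, and dominated convergence gives the continuity.

Next, $K_{\alpha,M}(v)=|v|^{2\alpha+1}K_{\alpha,M/|v|}(1)$, and $K_{\alpha,x}(1)\asymp\min(1,x)$ for $x>0$. For the upper bound use $1-e^{-xy}\le\min(1,xy)$. For the lower bound integrate over $1\le y\le2$ only. This proves (a).

To prove (c), write $\psi=\psi_{\alpha,1}$. For $s\ne0$,
$$\psi(s)=-\frac\alpha{\sin\pi\alpha}\operatorname{Re}\int_0^1(-s+\mathrm iy)^{\alpha-1}dy .$$
Using this formula for $|s|\ge1$ and the definition for $|s|<1$, we get
$$|\psi(s)|\le C(1+|s|)^{\alpha-1},\qquad|\psi'(s)|\le C|s|^{\alpha-1}(1+|s|)^{-1}.$$
Since $\psi_{\alpha,M}(s)=M^\alpha\psi(s/M)$, it follows that

$$|\Psi_v(s)|\le CM|v||s|^{\alpha-2},\qquad|s|\ge2|v|.\tag{13}$$

First let $M=1$. For $|v|\le1$, the first integral in (c) is at most $|v|\int|\psi'(s)|(1+|s|)^\alpha ds\le C|v|$. For $|v|\ge1$, the region $|s|\le2|v|$ contributes at most $C|v|^\alpha\int_{|s|\le3|v|}|\psi|\,ds\le C|v|^{2\alpha}$. By (13), its complement also contributes at most $C|v|^{2\alpha}$.

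For general $M$, scaling bounds the first integral by $CQ$, where $Q=M|v|(v^*)^{2\alpha-1}$. By (13), the second integral is at most $CQ\,(v^*/R)^{1-2\alpha}$. Now $Q=M^{2\alpha}|v|\le2M(1+|v|^{2\alpha+1})$ for $|v|\le M$, and $Q=M|v|^{2\alpha}$ for $|v|\ge M$. So (a) gives $Q\le CM(1+K(v))$, which proves (c).

By (13), $\Psi_v$ is integrable, and (12) gives $\int\Psi_v\,ds=0$. Finally, apply Plancherel's identity to $\Psi_v$ and $s_+^\alpha e^{-\epsilon s}$, and let $\epsilon\downarrow0$. On the time side, (c) justifies the passage to the limit. On the frequency side, the integrand is dominated by a multiple of the integrable function $\min(y^2,1)|y|^{-2\alpha-2}$. Hence
$$\int\Psi_v(s)s_+^\alpha\,ds=\frac{\Gamma(\alpha+1)^2}{2\pi}\int_{\mathbb R}\frac{(1-e^{-M|y|})(e^{-\mathrm ivy}-1)}{|y|^{2\alpha+2}}\,dy=-K(v).\qquad\square$$

The next two lemmas concern one detector, so we drop $j$ and write $\Lambda(t)=\Lambda_j(\vartheta_n,t)$. Put
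$$\varepsilon_n=\omega(n^{-1/5})+(\ln n)^{-2}.$$
By (6), $M_n\varepsilon_n\to0$.

**Lemma 2.** *There is an event $G$ satisfying (A) on which $\hat a/\hat b\to a/b$ uniformly. On $G$, the statistic $\hat\kappa$ belongs to a nonrandom set of at most four numbers $\alpha$, each satisfying $|\alpha-\kappa|\le C\varepsilon_n/\ln n$.*

**Proof.** Let $I_i=\mathbf E\hat I_i$ and $G=\{\max_i|\hat I_i-I_i|\le\eta_n\}$. There are $O(\sqrt n)$ bins, and $\operatorname{Var}\hat I_i\le Cn^{-1/2}$. Bernstein's inequality gives $\mathbf P(G^c)\le e^{-c(\ln n)^2}$.

Define $i_0$ by $i_0\Delta\le\tau<(i_0+1)\Delta$. For $i<i_0$, condition $\mathscr C_3$ gives $|I_i-I_{i-1}|\le C\Delta^{1/2}\le\eta_n$. So $\hat\imath\ge i_0$ on $G$. Since $\kappa<\frac12$, we also have on $G$
$$\hat I_{i_0+1}-\hat I_{i_0-1}\ge c\Delta^\kappa-C\Delta^{1/2}-2\eta_n>6\eta_n .$$
Thus $\hat\imath\in\{i_0,i_0+1\}$. It follows that $|\bar\tau-\tau|\le\Delta$ and $|\hat b-B(\tau)|\le2\eta_n$.

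In the bin numbered $\hat\imath+l_r$ we have $|t-\tau-l_r\Delta|\le2\Delta$ and $t-\tau\le n^{-1/5}$. Hence
$$\frac{\hat S_r}{a(l_r\Delta)^\kappa}=1+O\Big(\omega(n^{-1/5})+l_r^{-1}+(l_r\Delta)^{\frac12-\kappa}+\eta_n(l_r\Delta)^{-\kappa}\Big)=1+O(\varepsilon_n),$$
because $\eta_n(l_r\Delta)^{-\kappa}=O(n^{-1/16})$. This gives $|\hat\kappa-\kappa|\le C\varepsilon_n/\ln n$ and $\hat a=a(1+O(\varepsilon_n))$.

For each of the two possible values $i$ of $\hat\imath$, we have $\hat S_r=(I_{i+l_r}-I_{i-2})(1+O(n^{-1/16}))$. Before rounding, $\hat\kappa$ therefore lies in a nonrandom interval of length $O(n^{-1/16})$. Rounding leaves at most two values for each $i$. $\square$

**Lemma 3.** *Properties (B) and (C) hold. The limit processes satisfy*
$$-\Xi-CK_{\kappa,M}(v)\le Y^M(v)\le\Xi-cK_{\kappa,M}(v),\qquad v\in\mathbb R,$$
*with constants and moments of $\Xi$ bounded uniformly in $M\in[1,\infty]$. Moreover, $Y^M\Longrightarrow Y^\infty$ in $C(\mathbb R)$ as $M\to\infty$.*

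**Proof.** Fix one of the four nonrandom sequences $\alpha=\alpha_n$ of Lemma 2. Put $M'=M_nn^{-1/(2\alpha+1)}/\varphi$ and $q_n=n\varphi^{2\alpha+1}$. Since $(\alpha-\kappa)\ln n\to0$, we have $M'/M_n\to1$ and $q_n\to1$. Let $\Psi_v$ and $K$ have indices $\alpha,M'$, and set
$$J(v)=\varphi^\alpha\int_0^T\Psi_v\Big(\frac{t-\tau}\varphi\Big)\,dX(t).$$
On $G\cap\{\hat\kappa=\alpha\}$ we have $Y_n=(\hat a/\hat b)J$.

*The mean.* Extend $\Lambda$ by zero outside $[0,T]$, and put $r(t)=\Lambda(\tau+t)-B(\tau)-at_+^\alpha$. By Lemma 1(b),
$$\mathbf EJ(v)=q_n\big[-aK(v)+\beta(v)\big],\qquad\beta(v)=\varphi^{-\alpha}\int\Psi_v(s)\,r(\varphi s)\,ds .$$
For $n^{-2}\le|t|\le T$ we have $|t|^{\kappa-\alpha}=1+O(\varepsilon_n)$. Also, $\tau$ stays away from $0$ and $T$. So $\mathscr C_3$ and $\mathscr C_4$ give
$$|r(t)|\le\begin{cases}C,&|t|\le n^{-2},\\ C\varepsilon_n|t|^\alpha,&n^{-2}<|t|\le n^{-1/5},\\ C|t|^\alpha,&|t|>n^{-1/5}.\end{cases}$$

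Let $|v|\le3\Delta/\varphi$. We bound the contributions of these three zones to $\beta(v)$.

- By Lemma 1(a), the first is at most $Cn^{-2}\varphi^{-2\alpha-1}(\varphi|v|)^\alpha\le C/n$.
- By Lemma 1(c), the second is at most $C\varepsilon_nM'(1+K(v))$.
- For the third, apply Lemma 1(c) with $R=n^{-1/5}/\varphi$. Since $M'\varphi\le\Delta$, we have $v^*/R\le3n^{-3/10}$, and so $(v^*/R)^{1-2\alpha}\le\varepsilon_n$. The bound is the same as for the second zone.

As $M'\varepsilon_n\to0$, we conclude that

$$|\mathbf EJ(v)+aK(v)|\le o(1)\,(1+K(v))\quad\text{uniformly for }|v|\le3\Delta/\varphi.\tag{14}$$

*The fluctuations.* The process $\xi=J-\mathbf EJ$ is continuous, and $\xi(0)=0$. The function $\Psi_v-\Psi_{v'}$ is a translate of $\Psi_{v-v'}$. By (11) and Lemma 1(a), for all real $v,v'$,

$$\big(\mathbf E|\xi(v)-\xi(v')|^p\big)^{1/p}\le C_p\big[K(v-v')^{1/2}+|v-v'|^\alpha\big].\tag{15}$$

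The right side is $O(|v-v'|^\alpha)$ for $|v-v'|\le1$, and $O(K(v-v')^{1/2})$ otherwise. By Kolmogorov's criterion, $\xi$ is tight in $C(\mathbb R)$, and its oscillations on unit intervals have uniformly bounded moments.

For $i\in\mathbb Z$ put $\xi_i=\sup_{[i,i+1]}|\xi|$ and $K_i=1+\inf_{[i,i+1]}K$. The preceding bounds and Lemma 1(a) give $\mathbf E\xi_i^q\le C_qK_i^{q/2}$ for every $q$. Also $K_i\ge c(1+|i|)^\kappa$, since $2\alpha\ge\kappa$. For $q$ large enough,

$$\mathbf E\sup_v\Big(|\xi(v)|-\frac a4(1+K(v))\Big)_+^p\le\sum_i\mathbf E\,\xi_i^p\,\mathbf 1_{\{\xi_i>aK_i/4\}}\le C\sum_iK_i^{p-q/2}\le C.\tag{16}$$

By (14) and (16), for $|v|\le3\Delta/\varphi$,
$$-\Xi-CK(v)\le J(v)\le\Xi-cK(v),$$
where $\Xi$ has bounded moments. We have $c(|v|^\kappa-1)\le K(v)\le C(1+v^2)$. Adding the variables $\Xi$ that correspond to the four values of $\alpha$, we obtain (C).

*Convergence.* The integrands defining $\xi(v)$ tend to zero uniformly, and $\Lambda(\tau+\varphi s)\to b$ boundedly for each $s$. By the $L^2$ continuity in Lemma 1(a),
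$$\operatorname{Cov}(\xi(v),\xi(v'))\to b\int\Psi_v^{\kappa,M}\,\Psi_{v'}^{\kappa,M}\,ds .$$
This remains true if $\xi(v)$ and $\xi(v')$ are built from two different sequences $\alpha$. By the central limit theorem, tightness and (14), the four processes $J$ converge jointly to one and the same process
$$\sqrt b\int\Psi_v^{\kappa,M}\,dW-aK_{\kappa,M}(v).$$
The random choice among them therefore does not affect the limit. Multiplication by $\hat a/\hat b\to a/b$ gives (B).

The Gaussian parts of the processes $Y^M$ satisfy (15) uniformly in $M\in[1,\infty]$. So they are tight, and the argument for (16) gives the stated bounds. Their covariances and drifts converge as $M\to\infty$, by Lemma 1(a). $\square$

The last lemma implies (8). Its proof is the Bayesian argument of [10, Section 1.9], with the matrix normalization $A_n$.

**Lemma 4.** *Assume $\mathscr C$ and let $S$ be regular. Let $\mathbb B_R\subset\mathbb R^d$ be the centred ball of radius $R$. For any estimators $\bar\vartheta_n$,*
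$$\liminf_{R\to\infty}\ \liminf_{n\to\infty}\ \frac1{|\mathbb B_R|}\int_{\mathbb B_R}\rho_n(\bar\vartheta_n,\vartheta_0+A_nz)\,dz\ge V(\vartheta_0).$$

**Proof.** Fix $z$, let $\vartheta_n=\vartheta_0+A_nz$, and consider one detector. The log-likelihood ratio of the intensity $n\Lambda e^F$ with respect to $n\Lambda$ is

$$\int_0^TF\,d\pi-n\int_0^T(e^F-1-F)\Lambda\,dt.\tag{17}$$

Suppose that, for some $f\in L^2(\mathbb R)$,

$$\sup|F|\to0,\qquad n\int_0^T\Big[F(t)-\frac ab\,\varphi^\kappa f\Big(\frac{t-\tau}\varphi\Big)\Big]^2dt\to0.\tag{18}$$

Then Taylor's formula and the central limit theorem show that (17) converges in law to $\gamma\int f\,dW-\frac12\gamma^2\|f\|_2^2$. The convergence is joint for finitely many $F$. Computing covariances as in Lemma 3 shows that it is also joint with (B), with the same $W$.

Let $\Lambda_v$ correspond to the arrival time $\tau+\varphi v$. Put $F_v=\ln(\Lambda_v/\Lambda)$ and $f_v=\Psi_v^{\kappa,\infty}$. By regularity, for bounded $v,v'$,
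$$\Lambda_v(t)-\Lambda_{v'}(t)=a\varphi^\kappa(f_v-f_{v'})\Big(\frac{t-\tau}\varphi\Big)+O(\varphi|v-v'|).$$
We have $n\varphi^2\to0$, the functions $\Lambda_v$ are bounded away from zero, and $\{f_v:|v|\le C\}$ is compact in $L^2$. Hence (18) holds for $F_v$ and $f_v$, uniformly for bounded $v$.

By (11), the increments of $\int F_v\,d\pi$ have $L^p$ norms $O(|v-v'|^\kappa)$ on bounded sets, which gives tightness. Thus the log-likelihood ratio of the $j$-th detector converges to $Y_j^\infty$ in the uniform topology on each bounded interval. By (9), the likelihood ratio of $\vartheta_n+A_nu$ to $\vartheta_n$ converges to $Z(u)$ in the uniform topology on each ball.

Let $\tilde\vartheta_{n,R}$ be the BE for the uniform prior on $\vartheta_0+A_n\mathbb B_R$. Under $\vartheta_n$,
$$A_n^{-1}(\tilde\vartheta_{n,R}-\vartheta_n)\Longrightarrow\zeta_{R,z}:=\frac{\int_{\mathbb B_R-z}uZ(u)\,du}{\int_{\mathbb B_R-z}Z(u)\,du}.$$
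The BE minimizes the average risk. By Fatou's lemma, the inner lower limit in the statement is therefore at least
$$\frac1{|\mathbb B_1|}\int_{\mathbb B_1}\mathbf E\|\Pi\zeta_{R,Rz}\|^2dz .$$
For $\|z\|<1$ we have $\zeta_{R,Rz}\to\zeta$ almost surely as $R\to\infty$. A second application of Fatou's lemma proves the claim. $\square$

This completes the proof of Theorems 1 and 2.

**Proof of Theorem 3.** Write $\varphi=n^{-1/(2\kappa+1)}$, and let $\vartheta_n^*$ be the estimator (5) with $M_n=\ln n$. We show that $\bar\vartheta_n$ must be close to $\vartheta_n^*$ for smooth amplitudes. We then displace $\vartheta_n^*$ by a small contiguous change of the amplitude.

*Step 1: efficient estimators are equivalent.* Fix $\lambda_1\in\mathscr L\cap C^1$. Both $\bar\vartheta_n$ and $\vartheta_n^*$ are efficient at all points of the compact set $\bar{\mathbb D}$. So their risks $\rho_n$ are uniformly bounded on it for large $n$. In particular, $V(\vartheta)=\lim_n\rho_n(\vartheta_n^*,\vartheta)$ is bounded and measurable. The reverse Fatou lemma gives, for both estimators,
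$$\limsup_n\int_{\mathbb D}\rho_n\,d\vartheta\le\int_{\mathbb D}V\,d\vartheta .$$

Now let $\mathbb D'$ be a smaller concentric disc. For any estimator, any $R$ and large $n$,
$$\int_{\mathbb D}\rho_n(\cdot,\vartheta)\,d\vartheta\ge\int_{\mathbb D'}\frac1{|\mathbb B_R|}\int_{\mathbb B_R}\rho_n(\cdot,\vartheta+\varphi z)\,dz\,d\vartheta .$$
Applying Fatou's lemma and Lemma 4, and then letting $\mathbb D'\uparrow\mathbb D$, we get $\liminf_n\int_{\mathbb D}\rho_n\,d\vartheta\ge\int_{\mathbb D}V\,d\vartheta$.

We use this lower bound for the estimator $\frac12(\bar\vartheta_n+\vartheta_n^*)$ in the identity
$$\tfrac14\|\bar\vartheta_n-\vartheta_n^*\|^2=\tfrac12\|\bar\vartheta_n-\vartheta\|^2+\tfrac12\|\vartheta_n^*-\vartheta\|^2-\big\|\tfrac12(\bar\vartheta_n+\vartheta_n^*)-\vartheta\big\|^2 .$$
It follows that $\int_{\mathbb D}\varphi^{-2}\mathbf E_\vartheta\|\bar\vartheta_n-\vartheta_n^*\|^2d\vartheta\to0$. So there is a subsequence along which

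$$\varphi^{-1}(\bar\vartheta_n-\vartheta_n^*)\to0\quad\text{in }\mathbf P_\vartheta\text{-probability, for almost all }\vartheta\in\mathbb D.\tag{19}$$

*Step 2: a contiguous perturbation.* Choose a smooth $\chi\ge0$ supported in $[1,2]$ with $\kappa\int s^{2\kappa-1}\chi(s)\,ds=1$. For positive integers $x,N$ put
$$\lambda_1^{n,x,N}(t)=\lambda_1(t)+\lambda_1(0)\,xN^{-2\kappa}\chi\Big(\frac t{N\varphi}\Big).$$
This function belongs to $\mathscr L$, and its distance from $\lambda_1$ is at most $CxN^{-2\kappa}$. Let $\mathbf P_\vartheta^{n,x,N}$ be the corresponding law of the data.

For large $n$, the first signal increases by $a_1\varphi^\kappa f(t/\varphi)$, where $f(s)=xN^{-2\kappa}s_+^\kappa\chi(s/N)$. So (18) holds with this $f$. The log-likelihood ratio of $\mathbf P_\vartheta^{n,x,N}$ to $\mathbf P_\vartheta$ converges to $\gamma_1\int f\,dW_1-\frac12\gamma_1^2\|f\|_2^2$, jointly with $\varphi^{-1}(\vartheta_n^*-\vartheta)\Longrightarrow\zeta$.

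Hence the perturbed laws are contiguous to $\mathbf P_\vartheta$, and (19) holds under them too. By Le Cam's third lemma [14, Theorem 6.6], the limit law of $\varphi^{-1}(\vartheta_n^*-\vartheta)$ under the perturbed laws is the law of $\zeta$ weighted by the limit likelihood ratio. By the Cameron–Martin formula, this weighting replaces $dW_1$ by $dW_1+\gamma_1f\,ds$. The new limit $\zeta^{x,N}$ is thus obtained from $\zeta$ by adding to $Y_1^\infty(v)$ the function
$$\gamma_1^2\int f_vf\,ds=\gamma_1^2\,xN\,[H(v/N)-H(0)],\qquad H(y)=\int_1^2(s-y)_+^\kappa s^\kappa\chi(s)\,ds .$$

The function $H$ is smooth, has a bounded derivative, and satisfies $H'(0)=-1$. So the added term is bounded by $Cx|v|$ and tends to $-\gamma_1^2xv$ as $N\to\infty$. By Lemma 3, $\ln Z(u)\le\Xi-c\|u\|^{2\kappa+1}$. Dominated convergence therefore gives, almost surely,
$$\zeta^{x,N}\ \xrightarrow[N\to\infty]{}\ \zeta^x=\frac{\int uZ(u)e^{-x\gamma_1^2\langle m_1,u\rangle}du}{\int Z(u)e^{-x\gamma_1^2\langle m_1,u\rangle}du}.$$

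The logarithm of the denominator is convex as a function of real $x$. It grows superlinearly, because $m_1\ne0$ and $Z>0$ everywhere. Its derivative $-\gamma_1^2\langle m_1,\zeta^x\rangle$ therefore tends to infinity. So $\|\zeta^x\|\to\infty$ almost surely as $x\to\infty$.

Let $n$ run through the subsequence in (19). The portmanteau theorem and the reverse Fatou lemma now give, for every $l$,

$$\lim_{x\to\infty}\ \limsup_{N\to\infty}\ \limsup_n\int_{\mathbb D}\mathbf P_\vartheta^{n,x,N}\big(\|\bar\vartheta_n-\vartheta\|\le l\varphi\big)\,d\vartheta=0.\tag{20}$$

*Step 3: a category argument.* For $l\in\mathbb N$, let $\mathscr G_l$ be the set of $\lambda_1\in\mathscr L$ for which there is $n\ge l$ with
$$\int_{\mathbb D}\mathbf P_{\vartheta,\lambda_1}\big(\|\bar\vartheta_n-\vartheta\|\le l\varphi\big)\,d\vartheta<2^{-l}.$$

This set is open. Indeed, for fixed $n$, the total variation distance between the laws with amplitudes $\lambda_1$ and $\lambda_1'$ is at most $nT\sup|\lambda_1-\lambda_1'|$.

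It is also dense. Start from any $\lambda_1$ in the dense set $\mathscr L\cap C^1$. In (20), choose first $x$, then $N$, then $n$ large. This gives an element $\lambda_1^{n,x,N}$ of $\mathscr G_l$ with $xN^{-2\kappa}$ as small as we wish.

The space $\mathscr L$ is an open subset of a complete metric space. By Baire's theorem, $\bigcap_l\mathscr G_l$ is a dense $G_\delta$. For $\lambda_1$ in this set, let $n_l\ge l$ be the corresponding indices. Then, for almost all $\vartheta\in\mathbb D$,
$$\sum_l\mathbf P_{\vartheta,\lambda_1}\Big(n_l^{\frac1{2\kappa+1}}\|\bar\vartheta_{n_l}-\vartheta\|\le l\Big)<\infty .$$
The terms of this series tend to zero, which proves the theorem. $\square$

## 3 Discussion

Theorem 1 shows that the cusp localization problem is adaptive in the sense of Bickel [1]: ignorance of the signals and of the noise has no asymptotic cost. Theorems 2 and 3 describe where this stops. An arbitrarily slow common modulus is enough for exact efficiency, whereas continuity of the amplitudes is not. For regular semiparametric models, examples of unattainable information bounds were given by Ritov and Bickel [13]. In the present model the rate is attainable on the whole class, and so is every constant above the bound. It is the demand for the exact constant that destroys the rate.

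Unequal orders make the error anisotropic. On the plane, suppose that $\kappa_1<\kappa_2<\kappa_3$ and that $m_1,m_2$ are not parallel. The error is then of order $n^{-1/(2\kappa_1+1)}$ in the direction of the first detector, and of order $n^{-1/(2\kappa_2+1)}$ across it. The remaining detectors have $\mu_j=0$. Asymptotically they serve only to distinguish the source from its mirror image.

The comparison with an observer who knows the signals concerns regular $S$. A general element of $\mathscr S(\omega,L)$ may contain a later jump, which such an observer could exploit. For the whole class, optimality is meant in the minimax sense of Theorem 1. The orders $\kappa_j$ were kept fixed, and we have not studied what happens when they approach $0$ or $\frac12$ with $n$. The thresholds and lags in (4) were chosen to simplify the proofs and have not been calibrated for moderate $n$.
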